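# ON THE LIMITS OF ITERATED RESAMPLING FOR POLYTOPES

Claude

*Autonomous unpublished manuscript*

### Abstract

Qi and Zarepour (2019) bootstrap the convex hull of a uniform sample in $\mathbb R^d$ by drawing $m$ new points uniformly from that hull. A bootstrap is commonly improved by iteration. We determine how far this one can be iterated when every level uses the same resample size $m\to\infty$. For every convex body $K$, the $j$th resampled hull is consistent for $K$ if and only if $j=o(m^{2/(d+1)})$. At the critical depth it converges to a body obtained from $K$ by the affine normal flow. Beyond that depth it collapses to a point and its shape becomes ellipsoidal. For smooth, positively curved $K$ and full-size resamples, we find the asymptotic expected missing volume at every subcritical depth. This gives a sharp lower bound that is linear in $j$, with a constant that is positive but strictly smaller than the classical constant for one random polytope. In the same setting, $J$ rounds of bootstrap bias correction leave the order of the bias of the volume unchanged, for $J=1$ and for infinitely many other $J$.

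*Keywords:* Convex hull; random polytopes; iterated bootstrap; affine normal flow

2020 Mathematics Subject Classification: Primary 62G09; Secondary 60D05, 52A22

## 1. Introduction

Let $K\subset\mathbb R^d$ ($d\ge2$) be a convex body, that is, a compact convex set with interior points. Let $K_n$ be the convex hull of $n$ independent uniform points of $K$. To approximate the law of the error of $K_n$, Qi and Zarepour (2019) draw $m$ points uniformly from $K_n$ and compare their hull with $K_n$. They justify this scheme for several functionals of polygons and smooth bodies, when $m$ is sufficiently small relative to $n$.

A standard way to improve a bootstrap is to apply it to its own output; see Beran (1987) and Hall and Martin (1988). With the same resample size $m\ge d+1$ at each level, this gives the nested polytopes

$$K^{(j)}=\operatorname{conv}\{m\text{ independent uniform points of }K^{(j-1)}\},\qquad j\ge1.\tag{1.1}$$

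The choice $K^{(0)}=K_n$ gives the iterated scheme. If $K^{(0)}=K$ and $m=n$, then $K^{(1)}=K_n$ and the later generations are its full-size resamples.

Put $q=2/(d+1)$. The hull of $m$ points misses a volume of order $m^{-q}$ in a smooth body, but only of order $(\log m)^{d-1}/m$ in a fixed polytope. Neither estimate describes (1.1), since each generation is a polytope that changes with $m$. We prove that the faster rate persists, with a different constant $\gamma_d$.

* For every convex body $K$, and whenever $K^{(0)}\to K$ in probability, generation $\lfloor tm^q\rfloor$ converges to a deterministic body. This body is given by the affine normal flow and lies strictly inside $K$ for $t>0$ (Theorem 5.1).
* Consequently, consistency holds exactly when $j=o(m^q)$. When $j/m^q\to\infty$, the shape is asymptotically ellipsoidal, whatever $K$ was (Theorem 5.2).
* For smooth $K$, $K^{(0)}=K$ and $1\le j=o(m^q)$, the expected missing volume is at least $(\gamma_d-o(1))\,j\,\Omega(K)(|K|/m)^q$. The constant $\gamma_d$ is optimal and is strictly smaller than the constant for one generation (Theorem 5.3).

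We write $|A|$ for volume, $H$ for the Hausdorff distance, $B(x,r)$ for a closed ball and $B^d$ for the unit ball of $\mathbb R^d$. The support function of $L$ is $h_L$. We call $L$ *smooth* if $\partial L$ is $C^\infty$ and has positive Gaussian curvature $\kappa_L$. We regard $\kappa_L$ as a function of either the boundary point or its outer unit normal. The affine surface area is $\Omega(L)=\int_{\partial L}\kappa_L^{q/2}$. The letters $c,C$ denote positive constants that may change from line to line.

## 2. Preliminaries

We first collect the known results that we need. For smooth $K$,

$$\lim_{n\to\infty}n^q\,\mathrm E|K\setminus K_n|=c(d)\,|K|^q\,\Omega(K),\tag{2.1}$$

where

$$c(d)=\frac{(d^2+d+2)(d^2+1)}{2(d+3)(d+1)!}\,\Gamma\Big(\frac{d^2+1}{d+1}\Big)\Big(\frac{d+1}{|B^{d-1}|}\Big)^{q}.\tag{2.2}$$

The planar case goes back to Rényi and Sulanke (1964); see Schütt (1994) for the general result. Qi and Zarepour (2019, Example 6.1) show that one resample of size $m=o(n^q)$ reproduces the central limit theorem for $|K\setminus K_m|$, including its centering.

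The affine isoperimetric inequality states that, for smooth $L$,

$$I(L):=\frac{\Omega(L)}{|L|^{1-q}}\le I_d:=d\,|B^d|^q,\tag{2.3}$$

with equality exactly for ellipsoids. For this and other standard facts on convex bodies, see Schneider (2014).

The *affine normal flow* moves a boundary inwards with normal speed $\kappa^{q/2}$. We use the following facts from Andrews (1996, 2000).

**(F1)** For every convex body $K$ there are a finite $s_K>0$ and a unique family of smooth bodies $\mathcal A_sK$, $0<s<s_K$, whose support functions are smooth in $(s,u)$ and satisfy

$$\partial_s h_{\mathcal A_sK}(u)=-\kappa_{\mathcal A_sK}(u)^{q/2},\tag{2.4}$$

and which converge to $\mathcal A_0K:=K$ as $s\downarrow0$ and to a point $z_K$ as $s\uparrow s_K$. If $K$ is smooth, the solution is smooth up to $s=0$.

**(F2)** The flow preserves inclusion and commutes with volume-preserving affine maps. Also, $\mathcal A_s(\rho K)=\rho\,\mathcal A_{\rho^{-dq}s}K$ for $\rho>0$.

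**(F3)** The ratio $I(\mathcal A_sK)$ is nondecreasing in $s$. After dilation about $z_K$ to unit volume, $\mathcal A_sK$ converges to an ellipsoid as $s\uparrow s_K$.

The density of points in (1.1) grows as the body shrinks, so we need a change of time. Put $V(s)=|\mathcal A_sK|^q$. Since $\frac{d}{ds}|\mathcal A_sK|=-\Omega(\mathcal A_sK)$, inequality (2.3) shows that $V$ is Lipschitz on compact subsets of $[0,s_K)$. Define

$$\Phi_tK=\mathcal A_{s(t)}K,\qquad s'(t)=V(s(t)),\quad s(0)=0.\tag{2.5}$$

Then

$$\frac{d}{dt}\log|\Phi_tK|=-I(\Phi_tK)\ge-I_d\qquad(t>0).\tag{2.6}$$

Thus $\Phi_tK$ exists for all $t\ge0$ and tends to $z_K$ as $t\to\infty$. By (F1) and (F2), $\Phi_t$ is a semigroup that commutes with all invertible affine maps.

The chain (1.1) with $d=2$ and $m=3$ was studied by Mannion (1988). We know of no earlier limit theorem for it with growing $m$ and growing depth. Groemer (1974) proved that ellipsoids maximize the expected proportion of volume missed by a random polytope. This gives an upper bound of order $jm^{-q}$ for the proportion lost in $j$ generations, but no lower bound.

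The closest earlier result is due to Calder and Smart (2020). They obtain the affine normal flow as the limit of convex hull peeling, in which extreme points are repeatedly deleted from one sample. Their theorem does not cover (1.1), where each generation is a fresh sample. We borrow their overall plan: solve a problem on a paraboloid, prove concentration by a martingale inequality, and pass to the flow by comparison. The paraboloid scaling for a single hull appears in Calka, Schreiber and Yukich (2013). The additional ingredient here is that resampling can be represented by a *concave* operator, which gives subadditivity and the strict inequality $\gamma_d<c(d)$. This concavity is a local form of the chord-sliding argument behind Groemer's inequality.

We will also use the inequality of McDiarmid (1989). If a function of $N$ independent variables changes by at most $D$ when one variable is changed, then it differs from its mean by more than $t$ with probability at most $2\exp\{-2t^2/(ND^2)\}$.

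Section 3 treats the paraboloid and defines $\gamma_d$. Section 4 transfers the results to a short block of generations in a smooth body. Section 5 proves the main theorems, and Section 6 gives two examples. Three auxiliary lemmas are in Appendix A.

## 3. The resampling scheme on a paraboloid

### 3.1. The loss per generation

A *configuration* is a subset $\omega$ of $\mathbb R^{d-1}\times[0,\infty)$ with finitely many points in each bounded set. A *representation* of $x\in\mathbb R^{d-1}$ consists of finitely many points $(x_k,y_k)\in\omega$ and weights $\alpha_k>0$ such that $\sum\alpha_k=1$ and $\sum\alpha_kx_k=x$.

**Definition 3.1.** For $w:\mathbb R^{d-1}\to(-\infty,\infty]$, let

$$T_\omega w(x)=\inf\sum_k\alpha_k\Big(w(x_k)+y_k+\tfrac12\|x_k-x\|^2\Big),\tag{3.1}$$

where the infimum is over all representations of $x$, and $\inf\emptyset=\infty$. We call the sum the *cost* of the representation. The function $w$ is *admissible* if $w+\frac12\|\cdot\|^2$ is convex.

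To interpret (3.1), fix $x$ and put

$$g(v)=w(x+v)+\tfrac12\|v\|^2,\qquad G(v)=T_\omega w(x+v)+\tfrac12\|v\|^2.$$

With $v_k=x_k-x$, expanding the squares gives

$$G(v)=\inf\Big\{\sum\alpha_k\big(g(v_k)+y_k\big):\ \sum\alpha_kv_k=v\Big\}.\tag{3.2}$$

Thus $G$ is the lower boundary of the convex hull of the *lifted points* $(v_k,g(v_k)+y_k)$. If $w$ is admissible, then so is $T_\omega w$, and $T_\omega w\ge w$ by Jensen's inequality. It is clear from (3.1) that $T_\omega$ is monotone and commutes with the addition of constants.

Let $\omega_1,\omega_2,\ldots$ be independent Poisson processes of unit intensity on $\mathbb R^{d-1}\times[0,\infty)$. Set

$$w_0=0,\qquad w_j=T_{\omega_j}w_{j-1},\qquad \mu_j=\mathrm E\,w_j(0).$$

Each $w_j$ is a nonnegative stationary random field. It is the depth lost by the paraboloid $\{y\ge\frac12\|x\|^2\}$ in $j$ generations of Poisson resampling.

**Theorem 3.1.** *We have $\mathrm E\,w_j(0)^2\le Cj^2$. The limit*

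$$\gamma_d:=\lim_{j\to\infty}\frac{\mu_j}{j}=\inf_{j\ge1}\frac{\mu_j}{j}$$

*exists and satisfies*

$$\frac{d+1}{2e}\,(2\pi)^{-(d-1)/(d+1)}\le\gamma_d\le\frac{\mu_2}{2}<\mu_1.\tag{3.3}$$

*Proof.* The proof has three steps.

*Step 1: Subadditivity.* Take the lowest point of $\omega_1$ above each of the $2^{d-1}$ unit grid cubes with a vertex at $0$. By Lemma A.1, these points give a representation of $0$. Hence $w_1(0)$ is at most $(d-1)/2$ plus the maximum of $2^{d-1}$ standard exponential variables, so it is square integrable.

Condition on $\omega_j$ and apply Minkowski's inequality to the cost of any representation of $0$. By stationarity,

$$\mathrm E\big(w_j(0)^2\mid\omega_j\big)^{1/2}\le\|w_{j-1}(0)\|_{L^2}+T_{\omega_j}0(0).$$

It follows that $\|w_j(0)\|_{L^2}\le j\|w_1(0)\|_{L^2}$.

For fixed $\omega$, (3.1) is an infimum of affine functionals of $w$. Therefore $\mathrm E(T_\omega w)\le T_\omega(\mathrm Ew)$ for a nonnegative random function $w$. Apply this $j$ times, using monotonicity and $\mathrm Ew_i\equiv\mu_i$, to get

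$$\mathrm E\big(w_{i+j}\mid\omega_{i+1},\ldots,\omega_{i+j}\big)\le\mu_i+T_{\omega_{i+j}}\cdots T_{\omega_{i+1}}0.$$

Thus $\mu_{i+j}\le\mu_i+\mu_j$. By Fekete's lemma, the limit exists and equals the infimum.

*Step 2: The lower bound.* A weighted average is at least its smallest term. Hence, for $\theta>0$,

$$e^{-\theta w_j(0)}\le\sum_{(x,y)\in\omega_j}\exp\Big\{-\theta\Big(w_{j-1}(x)+y+\tfrac12\|x\|^2\Big)\Big\}.$$

Campbell's formula, stationarity and induction give

$$\mathrm E\,e^{-\theta w_j(0)}\le\big((2\pi)^{(d-1)/2}\theta^{-(d+1)/2}\big)^j.$$

The left side is at least $e^{-\theta\mu_j}$. Taking $\theta=e(2\pi)^{(d-1)/(d+1)}$ proves the first inequality in (3.3).

*Step 3: The strict inequality.* Put $f_1=w_1+\frac12\|\cdot\|^2$. We claim that, for every $R$, the function $f_1$ is affine on $B(0,R)$ with positive probability.

Choose a simplex in $\mathbb R^{d-1}$ that contains $B(0,R+1)$ and whose vertices $b_1,\ldots,b_d$ have a common norm $\rho$. For each small $\delta>0$, with positive probability $\omega_1$ has exactly $d$ points in the bounded set

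$$\big\{(x,y):y\ge0,\ \ y+\tfrac12\|x\|^2\le\tfrac12\rho^2+1+\|x\|\big\},$$

the $k$th being within $\delta$ of $(b_k,0)$. If $\delta$ is small enough, their projections span a simplex containing $B(0,R)$, and the affine function $\ell$ through their lifts satisfies $\ell(x)\le\frac12\rho^2+1+\|x\|$. All other lifted points then lie above $\ell$. So $f_1=\ell$ on that simplex, which proves the claim.

Now fix $\omega_2$. Almost surely all its heights are positive, and above each orthant it has points of arbitrarily small height. By Lemma A.2, some representation $(\alpha_k,x_k,y_k)$ of $0$ attains $T_{\omega_2}0(0)$. By Lemma A.1, there is a second representation $(\alpha_k',x_k',y_k')$ of $0$ with $\sum\alpha_k'y_k'<\sum\alpha_ky_k$. Choose $R$ so that $B(0,R)$ contains all the $x_k$ and $x_k'$.

Let $U$ be the cost of the first representation when $w=w_1$. Then $w_2(0)\le U$ and $\mathrm E(U\mid\omega_2)=\mu_1+T_{\omega_2}0(0)$. When $f_1$ is affine on $B(0,R)$,

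$$w_2(0)\le f_1(0)+\sum\alpha_k'y_k'<f_1(0)+\sum\alpha_ky_k=U.$$

Hence $\mathrm E(w_2(0)\mid\omega_2)<\mu_1+T_{\omega_2}0(0)$ almost surely, and $\mu_2<2\mu_1$. ∎

### 3.2. Locality and concentration

For a large integer $N$, put

$$\varepsilon=\frac1{8d},\qquad r=N^{2/3},\qquad Q=3N^{1+\varepsilon},\qquad W_i=B(0,N^2-2ir)\subset\mathbb R^{d-1}\quad(0\le i\le N).$$

Note that $Q=o(r^2)$ and $W_N\supset B(0,N^2/2)$. Call a configuration *good* if it meets

* $Z\times[0,N^\varepsilon]$ for every cube $Z\subset W_0$ of the unit grid, and
* $Z\times[0,N^{1/2-3\varepsilon}]$ for every cube $Z\subset W_0$ of the grid of side $N^{-4\varepsilon}$.

Each of these boxes has volume $N^\varepsilon$. Thus the event $\mathcal G$ that $\omega_1,\ldots,\omega_N$ are all good satisfies

$$\mathrm P(\mathcal G^c)\le N^Ce^{-N^\varepsilon}.\tag{3.4}$$

**Lemma 3.1.** *Let $N$ be large, $1\le i\le N$, and let $\omega$ be good. Let $w$ be admissible, with $-1\le w\le1+2(i-1)N^\varepsilon$ on $W_{i-1}$. Let $\omega'\subset\omega$ contain $\omega\cap(W_{i-1}\times[0,r^2])$. Assume that $\omega'$ is finite or that $w\ge0$ everywhere. Then, on $W_i$,*

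$$-1\le T_{\omega'}w\le1+2iN^\varepsilon,\qquad 0\le T_{\omega'}w-w\le2N^{1/2-3\varepsilon}.\tag{3.5}$$

*If $(\tilde w,\tilde\omega')$ satisfies the same assumptions with the same $\omega$, then*

$$\sup_{W_i}|T_{\omega'}w-T_{\tilde\omega'}\tilde w|\le\sup_{W_{i-1}}|w-\tilde w|.\tag{3.6}$$

*Proof.* We prove (3.5) at every $x$ with $B(x,r)\subset W_{i-1}$. The lower bounds follow from $T_{\omega'}w\ge w$. The first family of boxes and Lemma A.1 give a representation of $x$ with $\|x_k-x\|\le2\sqrt d$ and $y_k\le N^\varepsilon$. Its cost is at most $1+2(i-1)N^\varepsilon+N^\varepsilon+2d$, which proves the first upper bound.

Define $g$ and $G$ as in (3.2), using $\omega'$. We have $g(0)\ge-1$, and $g\le3Q/2$ on $B(0,\sqrt Q)$. By convexity,

$$g(v)-g(0)\le2\sqrt Q\,\|v\|\qquad(\|v\|\le\sqrt Q).\tag{3.7}$$

The second family of boxes gives a representation with $\|v_k\|\le2\sqrt d\,N^{-4\varepsilon}$ and $y_k\le N^{1/2-3\varepsilon}$. Therefore

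$$T_{\omega'}w(x)-w(x)\le4\sqrt{dQ}\,N^{-4\varepsilon}+N^{1/2-3\varepsilon}\le2N^{1/2-3\varepsilon}.$$

Now let $x\in W_i$. By the bounds just proved, $-1\le G(v)-\frac12\|v\|^2\le Q$ for $\|v\|\le r$. Let $\ell$ be an affine function supporting $G$ at $0$. As in (3.7), its gradient has norm at most $2\sqrt Q$. For large $N$ it follows that

$$\ell(v)\le Q+2r\sqrt Q<\tfrac12r^2-1\qquad(\|v\|\le r).$$

Hence $g>\ell$ on the sphere $\|v\|=r$. Since $g(0)\le\ell(0)$ and $g$ is convex, we also have $g>\ell$ outside that sphere. Inside it, $g(v)+y>\ell(v)$ whenever $y>r^2$. So every lifted point on the graph of $\ell$ comes from

$$\omega(x):=\omega\cap\big(B(x,r)\times[0,r^2]\big)\subset\omega'.$$

Lemma A.2 applies because $\omega'$ is finite or $w\ge0$. It gives $T_{\omega'}w(x)=T_{\omega(x)}w(x)$, and likewise $T_{\tilde\omega'}\tilde w(x)=T_{\omega(x)}\tilde w(x)$. These are infima over the same representations, and the two costs of each differ by at most $\sup_{W_{i-1}}|w-\tilde w|$. This proves (3.6). ∎

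**Theorem 3.2.** *For every $\eta>0$ and all sufficiently large $N$,*

$$\mathrm P\Big(\sup_{\|x\|\le N}|w_N(x)-\gamma_dN|>\eta N\Big)\le\exp\{-N^{\varepsilon/2}\}.$$

*Proof.* On $\mathcal G$, Lemma 3.1 applies inductively to $w_0,\ldots,w_{N-1}$. Replace one configuration $\omega_i$ by another good configuration. By (3.5), this changes $w_i$ by at most $D=2N^{1/2-3\varepsilon}$ on $W_i$. By (3.6), it changes $w_N(0)$ by at most $D$.

The configurations remain independent conditionally on $\mathcal G$. McDiarmid's inequality therefore gives

$$\mathrm P\Big(\big|w_N(0)-\mathrm E(w_N(0)\mid\mathcal G)\big|>N^{1-2\varepsilon}\ \Big|\ \mathcal G\Big)\le2\exp\{-N^{2\varepsilon}/2\}.$$

By (3.4) and the second moment bound in Theorem 3.1,

$$\mathrm E(w_N(0)\mid\mathcal G)=\mu_N+o(1)=\gamma_dN+o(N).$$

Thus $\mathrm P(|w_N(0)-\gamma_dN|>\eta N/2)\le N^Ce^{-N^\varepsilon}$. By stationarity the same bound holds at each point of $\mathbb Z^{d-1}\cap B(0,2N)$, and we take a union bound over these points. Finally, on $\mathcal G$, the argument for (3.7) shows that $w_N$ is $2\sqrt Q$-Lipschitz on $B(0,2N)$. Since $\sqrt Q=o(N)$, the theorem follows. ∎

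## 4. A block of generations in a smooth body

### 4.1. Notation and coupling

Put $a_0=1/(10(d+1))$, fix $a\in(0,a_0]$, and let $N=\lfloor m^a\rfloor$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(m^{-A})$ for every $A$, uniformly in the parameters under discussion. In this section $\lambda/m$ ranges over a fixed compact subset of $(0,\infty)$.

Let $\Pi_1,\Pi_2,\ldots$ be independent Poisson processes of unit intensity on $\mathbb R^d\times(0,\infty)$, and regard the last coordinate as a mark. The points of $\Pi_j$ with marks at most $\lambda$ form a Poisson process $\Pi_j^\lambda$ of intensity $\lambda$ in $\mathbb R^d$. We realize (1.1) by taking the $m$ points of $\Pi_j$ in $K^{(j-1)}$ with the smallest marks. We also define

$$L_0^\lambda=L,\qquad L_j^\lambda=\operatorname{conv}(\Pi_j^\lambda\cap L_{j-1}^\lambda).$$

This Poisson chain is monotone in $L$. Finally, let

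$$\delta_m=2\sqrt d\,Nm^{-1/(2d)}\to0,\qquad\operatorname{core}(L)=\{z:B(z,\delta_m)\subset L\}.$$

**Lemma 4.1.** *Let $L$ range over convex bodies that lie in a fixed ball and contain a ball of fixed radius.*

*(a) W.o.p., $\operatorname{core}(L)\subset L_N^\lambda$.*

*(b) Fix $\eta\in(0,1)$, and let $K^{(0)}=L$ and $\lambda_\pm=(1\pm\eta)m/|L|$. W.o.p.,*

$$L_j^{\lambda_-}\subset K^{(j)}\subset L_j^{\lambda_+}\qquad(0\le j\le N).$$

*Proof.* (a) A cube of side $m^{-1/(2d)}$ misses $\Pi_j^\lambda$ with probability at most $e^{-c\sqrt m}$. So w.o.p. every grid cube of this side contained in $L$ meets every $\Pi_j^\lambda$, $j\le N$. By Lemma A.1, we then have $z\in L_j^\lambda$ whenever $B(z,\delta_m/N)\subset L_{j-1}^\lambda$. Apply this $N$ times.

(b) The core contains a copy of $L$ scaled by $1-C\delta_m$. Its volume is therefore at least $(1-\eta/4)|L|$ for large $m$.

Condition on $\Pi_1,\ldots,\Pi_{j-1}$, and suppose that $|K^{(j-1)}|\ge(1-\eta/4)|L|$. The numbers of points of $\Pi_j^{\lambda_-}$ and $\Pi_j^{\lambda_+}$ in $K^{(j-1)}$ are Poisson, with means at most $(1-\eta)m$ and at least $(1+\eta/2)m$, respectively. Except with probability $2e^{-cm}$, the $m$ selected points thus contain the first set and are contained in the second. Discard these exceptional events for $j\le N$, together with the exceptional event in (a) for $\lambda_-$. The inclusions then follow by induction, since the lower inclusion supplies the required volume bound at the next step. ∎

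### 4.2. The loss in one block

**Theorem 4.1.** *Let $K$ be smooth and $s_0<s_K$. The following statements hold uniformly over $L\in\{\mathcal A_sK:0\le s\le s_0\}$.*

*(a) For every $\eta>0$, w.o.p.,*

$$\sup_{\|u\|=1}\Big|h_L(u)-h_{L_N^\lambda}(u)-\gamma_dN\lambda^{-q}\kappa_L(u)^{q/2}\Big|\le\eta Nm^{-q}.$$

*(b) Uniformly for $1\le j\le N$,*

$$\mathrm E|L\setminus L_j^\lambda|=(1+o(1))\,\mu_j\,\Omega(L)\,\lambda^{-q}.$$

*Proof.* By (F1), these bodies have principal curvatures bounded above and away from zero, and satisfy uniform third-order Taylor bounds. By Blaschke's rolling theorem, a ball of some fixed radius $r_0$ rolls inside each of them.

*Step 1: Local coordinates.* Fix $z\in\partial L$ with outer normal $u$. Let $\xi$ be the tangential coordinate at $z$ and $\zeta$ the inward normal coordinate. Near $z$, the boundary is

$$\zeta=\tfrac12\xi^{\top}\Lambda\xi+O(\|\xi\|^3),\qquad\det\Lambda=\kappa_L(u).$$

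Make the affine change of variables

$$\xi=\beta^{1/2}\Lambda^{-1/2}x,\qquad\zeta=\beta y,\qquad\beta=\lambda^{-q}\kappa_L(u)^{q/2}.$$

Its Jacobian is $1/\lambda$, so the Poisson processes have unit intensity in the coordinates $(x,y)$.

Let $f_j(x)$ be the least $y$ with $(x,y)\in L_j^\lambda$, or $\infty$ if there is none. The function $\tilde w_j=f_j-\frac12\|\cdot\|^2$ is admissible, and

$$\sup_{W_0}|\tilde w_0|\le e_m:=Cm^{-q/2}N^6\to0.$$

*Step 2: Coupling with the paraboloid.* We construct the Poisson chain in a second way. Given $L_{j-1}^\lambda$, let $\omega_j'$ consist of the points $(x,y)\in\omega_j$ for which $(x,f_{j-1}(x)+y)\in L_{j-1}^\lambda$. Vertical shifts preserve volume. So $\omega_j'$ is finite, and the shifted points form a unit Poisson process on $L_{j-1}^\lambda$. Taking their hull as $L_j^\lambda$ gives a chain with the correct law. By (3.2),

$$\tilde w_j=T_{\omega_j'}\tilde w_{j-1}.$$

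Work on the intersection of $\mathcal G$ with the event $\operatorname{core}(L)\subset L_N^\lambda$. This intersection holds w.o.p. On it, every $L_j^\lambda$, $j\le N$, contains the ball $B(z-r_0u,r_0/2)$ of the original coordinates. It therefore contains $(x,r_0/\beta)$ for every $x\in W_0$, and $r_0/\beta\ge cN^{20}$.

If $\tilde w_{j-1}\le Q$ on $W_{j-1}$, then $f_{j-1}+r^2\le N^4<r_0/\beta$ there. Hence $\omega_j'$ contains $\omega_j\cap(W_{j-1}\times[0,r^2])$. Lemma 3.1 thus applies inductively to both $w_j$ and $\tilde w_j$, and gives

$$\sup_{W_j}|\tilde w_j-w_j|\le e_m\qquad(0\le j\le N).\tag{4.1}$$

*Step 3: Proof of (a).* Fix $\eta'>0$. By (4.1) and Theorem 3.2, w.o.p.,

$$\big|f_N(x)-\tfrac12\|x\|^2-\gamma_dN\big|\le\eta'N\qquad(\|x\|\le N).$$

The convex function $f_N$ is then larger on the sphere $\|x\|=N$ than at $0$. Its global minimum is therefore attained inside the sphere, and lies within $\eta'N$ of $\gamma_dN$. Since

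$$h_L(u)-h_{L_N^\lambda}(u)=\beta\min f_N,$$

we obtain the required estimate for each fixed $u$.

This estimate concerns only the law of $L_N^\lambda$. We may therefore take a union bound over a $1/m$-net of directions, which has $O(m^{d-1})$ elements. The support functions and $\kappa_L^{q/2}$ are uniformly Lipschitz in $u$, and $1/m=o(Nm^{-q})$. This proves (a).

*Step 4: Proof of (b).* Let $\zeta_j(z)$ be the length of $\{\zeta\in[0,\delta_m]:z-\zeta u\notin L_j^\lambda\}$. If $L_j^\lambda$ contains the core, then $\zeta_j(z)=\beta\tilde w_j(0)$, and integration in normal coordinates gives

$$|L\setminus L_j^\lambda|=(1+O(\delta_m))\int_{\partial L}\zeta_j(z)\,dz.$$

The exceptional events contribute $O(m^{-A})$ to the expectations, for every $A$. Indeed, $\zeta_j(z)$ and $|L\setminus L_j^\lambda|$ are bounded, and $\|w_j(0)\|_{L^2}\le CN$. Thus (4.1) gives $\mathrm E\zeta_j(z)=\beta(\mu_j+o(1))$, uniformly in $z$ and $j$. Since $\mu_j\ge\gamma_d>0$, integration over $\partial L$ proves (b). ∎

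## 5. The consistency threshold and the limit of the iterated scheme

Limits are taken along any sequence in which $m\to\infty$. The depth $j$ and the initial body $K^{(0)}$ may vary along the sequence. A random initial body is taken to be independent of the processes $\Pi_j$.

### 5.1. Comparison with smooth flows

With $N$ as in Section 4, define a random clock by

$$\sigma_0=0,\qquad\sigma_{i+1}=\sigma_i+\gamma_dN\big(|K^{(iN)}|/m\big)^q.\tag{5.1}$$

**Lemma 5.1.** *Let $K^-\subset K^+$ be smooth. Fix $\eta\in(0,1)$ and $s_0>0$ with $(1+\eta)s_0<s_{K^-}$. Uniformly over initial bodies with $K^-\subset K^{(0)}\subset K^+$, w.o.p.,*

$$\mathcal A_{(1+\eta)\sigma_i}K^-\subset K^{(iN)}\subset\mathcal A_{(1-\eta)\sigma_i}K^+\quad\text{for all }i\text{ with }\sigma_i\le s_0.\tag{5.2}$$

*Proof.* Condition on the first $iN$ generations, which determine $\sigma_{i+1}$. Suppose that (5.2) holds at $i$ and that $\sigma_{i+1}\le s_0$. Denote the inner and outer bodies by $A^-$ and $A^+$. Put

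$$\Delta=\sigma_{i+1}-\sigma_i,\qquad\lambda_\pm=(1\pm\eta/4)\,m/|K^{(iN)}|.$$

The volume of $K^{(iN)}$ lies between two positive constants, so $\Delta$ is of exact order $Nm^{-q}$. By Lemma 4.1(b) and monotonicity, w.o.p.,

$$(A^-)_N^{\lambda_-}\subset K^{((i+1)N)}\subset(A^+)_N^{\lambda_+},$$

where the Poisson chains use $\Pi_{iN+1},\ldots,\Pi_{(i+1)N}$.

We have $(1-\eta/4)^{-q}\le1+\eta/3$ and $(1+\eta/4)^{-q}\ge1-\eta/3$. The curvatures are bounded away from zero. Theorem 4.1(a) therefore gives, w.o.p.,

$$h_{A^-}-(1+\eta/2)\Delta\,\kappa_{A^-}^{q/2}\ \le\ h_{K^{((i+1)N)}}\ \le\ h_{A^+}-(1-\eta/2)\Delta\,\kappa_{A^+}^{q/2}.$$

On the other hand, (2.4) gives, uniformly,

$$h_{\mathcal A_{(1\pm\eta)\Delta}A^\mp}=h_{A^\mp}-(1\pm\eta)\Delta\,\kappa_{A^\mp}^{q/2}+O(\Delta^2).$$

Since $\Delta\to0$, comparison of the support functions proves (5.2) at $i+1$. As long as (5.2) holds, the clock advances by at least $cNm^{-q}$ per block. A union bound over $O(m)$ blocks completes the proof. ∎

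### 5.2. Uniform distribution on an arbitrary convex body

The next two theorems apply to $K^{(0)}=K_n$ with $n\to\infty$. They require no relation between $m$ and $n$.

**Theorem 5.1.** *Let $K$ be any convex body, and suppose that $H(K^{(0)},K)\xrightarrow{\mathrm P}0$. Then, for every $t_0>0$,*

$$\max_{0\le j\le t_0m^q}H\big(K^{(j)},\ \Phi_{\gamma_djm^{-q}}K\big)\xrightarrow{\mathrm P}0.$$

*Proof.* Place the origin in the interior of $K$. Choose $s_0$ with $s(\gamma_dt_0)<s_0<s_K$, where $s(\cdot)$ is defined in (2.5).

*Step 1: Convergence in the random clock.* Given a small $\eta>0$, choose $s_1\in(0,\eta)$ so small that $K$ lies in the interior of $(1+\eta)\mathcal A_{s_1}K$. Put

$$K^-=\mathcal A_{s_1}K,\qquad K^+=(1+\eta)K^-.$$

By (2.4), $K^-$ lies in the interior of $K$. Hence $K^-\subset K^{(0)}\subset K^+$ with probability tending to one, and Lemma 5.1 applies. By (F1) and (F2),

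$$\mathcal A_sK^-=\mathcal A_{s_1+s}K,\qquad\mathcal A_sK^+=(1+\eta)\,\mathcal A_{s_1+(1+\eta)^{-dq}s}K.$$

The map $s\mapsto\mathcal A_sK$ is uniformly continuous on compact subsets of $[0,s_K)$. Since $\eta$ is arbitrary, (5.2) yields

$$\max_{i:\,\sigma_i\le s_0}H\big(K^{(iN)},\mathcal A_{\sigma_i}K\big)\xrightarrow{\mathrm P}0.\tag{5.3}$$

*Step 2: Identification of the clock.* Put $\theta=\gamma_dNm^{-q}$, which tends to zero. By (5.3),

$$R_m:=\max_{i:\,\sigma_i\le s_0}\big||K^{(iN)}|^q-V(\sigma_i)\big|\xrightarrow{\mathrm P}0.$$

Compare (5.1) with (2.5), using the Lipschitz property of $V$. If $\sigma_i\le s_0$ and $i\theta\le\gamma_dt_0$, then

$$|\sigma_{i+1}-s((i+1)\theta)|\le(1+C\theta)\,|\sigma_i-s(i\theta)|+\theta(R_m+C\theta).$$

Iteration bounds these differences by $C(R_m+\theta)$. When $R_m+\theta$ is small, this bound also shows inductively that $\sigma_i<s_0$ for all $i$ with $i\theta\le\gamma_dt_0+\theta$.

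Together with (5.3), this proves the convergence at the corresponding multiples of $N$. Every other generation is nested between two consecutive such generations, and $t\mapsto\Phi_tK$ is uniformly continuous on bounded intervals. The theorem follows. ∎

For a convex body $L$, let $\mathcal D(L)$ be the least $\rho\ge1$ such that $L$ lies between an ellipsoid and its concentric dilate by $\rho$. This functional is continuous and affine invariant, and equals $1$ exactly for ellipsoids.

**Theorem 5.2.** *Let $K$ be any convex body, and suppose that $H(K^{(0)},K)\xrightarrow{\mathrm P}0$.*

*(a) $H(K,K^{(j)})\xrightarrow{\mathrm P}0$ if and only if $j=o(m^q)$. The same condition is necessary and sufficient for consistency of the volume, and of the perimeter when $d=2$.*

*(b) If $j/m^q\to t\in(0,\infty)$, then $H(K^{(j)},\Phi_{\gamma_dt}K)\xrightarrow{\mathrm P}0$.*

*(c) If $j/m^q\to\infty$, then $H(K^{(j)},\{z_K\})\xrightarrow{\mathrm P}0$ and $\mathcal D(K^{(j)})\xrightarrow{\mathrm P}1$.*

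*Proof.* Part (b) and the sufficiency in (a) follow from Theorem 5.1.

Suppose that $j\ge tm^q$ along a subsequence, with $t>0$. Then $K^{(j)}$ is contained in $K^{(\lfloor tm^q\rfloor)}$, which converges in probability to $\Phi_{\gamma_dt}K$. Since $\gamma_d>0$, this limit lies in the interior of $K$. Its volume is strictly smaller than that of $K$, and so is its perimeter when $d=2$. This proves the necessity in (a). Letting $t\to\infty$ in the same inclusion proves the first assertion of (c).

For the second assertion, fix $\eta>0$. By Lemma A.3, there is a $t$ such that $\mathcal D(\Phi_{\gamma_dt}L)<1+\eta$ for every convex body $L$. With $j_0=\lfloor tm^q\rfloor$, we claim that

$$\sup_L\mathrm P\big(\mathcal D(K^{(j_0)})>1+\eta\ \big|\ K^{(0)}=L\big)\to0.\tag{5.4}$$

By affine invariance and John's theorem, it suffices to consider bodies with $B^d\subset L\subset dB^d$. These form a compact family. If (5.4) failed, it would fail along a sequence of initial bodies converging to some $L$, which contradicts Theorem 5.1 for $L$. Finally, condition on $K^{(j-j_0)}$ and apply (5.4). ∎

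### 5.3. Uniform distribution on a smooth body

**Theorem 5.3.** *Let $K$ be smooth, $K^{(0)}=K$ and $1\le j=o(m^q)$. Then*

$$\mathrm E|K\setminus K^{(j)}|=(1+o(1))\,\mu_j\,\Omega(K)\,(|K|/m)^q.\tag{5.5}$$

*In particular,*

$$\liminf_{m\to\infty}\frac{\mathrm E|K\setminus K^{(j)}|}{j\,\Omega(K)(|K|/m)^q}\ge\gamma_d,$$

*and the ratio converges to $\gamma_d$ if $j\to\infty$. Moreover, $\mu_1=c(d)$ and*

$$\frac{d+1}{2e}\,(2\pi)^{-(d-1)/(d+1)}\le\gamma_d<c(d).\tag{5.6}$$

*Proof.* By passing to subsequences, we may treat two cases separately.

Suppose that $j\le m^{a_0}$, and take $a=a_0$. By Lemma 4.1(b), $\mathrm E|K\setminus K^{(j)}|$ lies between $\mathrm E|K\setminus K_j^{\lambda_+}|$ and $\mathrm E|K\setminus K_j^{\lambda_-}|$, up to an error $O(m^{-A})$ for every $A$. Apply Theorem 4.1(b) and let $\eta\to0$.

Suppose that $j>m^{a_0}$, and take $a=a_0/2$. Then $i=\lfloor j/N\rfloor\to\infty$. Since $j=o(m^q)$, we have $\sigma_{i+1}\le\gamma_d(j+N)(|K|/m)^q\to0$. Apply Lemma 5.1 with $K^-=K^+=K$. On the event (5.2), every generation up to $(i+1)N$ has volume $(1-o(1))|K|$. Both $\sigma_i$ and $\sigma_{i+1}$ therefore equal

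$$(1+o(1))\,\gamma_d\,j\,(|K|/m)^q.$$

Also, $|K\setminus\mathcal A_sK|=(1+o(1))\,s\,\Omega(K)$ as $s\to0$. Hence, w.o.p., the ratio of $|K\setminus K^{(j)}|$ to $\gamma_dj\,\Omega(K)(|K|/m)^q$ lies in $[1-2\eta,1+2\eta]$. The missing volume is at most $|K|$, so the exceptional event is negligible in expectation. Since $\eta$ is arbitrary and $\mu_j/j\to\gamma_d$, we obtain (5.5).

Taking $j=1$ and comparing with (2.1) gives $\mu_1=c(d)$. The other assertions follow from Theorem 3.1. ∎

**Remark 5.1.** In the plane, (5.6) gives $0.299<\gamma_2<0.789$. By (2.2) and Stirling's formula, both ends of (5.6) are asymptotic to $d/(4\pi e)$. The explicit lower bound is thus asymptotically exact as $d\to\infty$. We have not found a closed form for $\gamma_d$.

## 6. Two examples

**Example 6.1.** Let $K$ be an ellipsoid centered at the origin. By (2.6) and affine invariance, $\Phi_tK=\exp\{-|B^d|^qt\}K$. In particular, for a disk of radius $R$ and $j/m^{2/3}\to t$, the $j$th hull converges to the disk of radius

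$$R\exp\{-\gamma_2\pi^{2/3}t\}.$$

Compare this with Example 4.1 of Qi and Zarepour (2019), where the support is known to be a centered disk and one resamples from the fitted disk. Each level then multiplies the radius by $U^{1/(2m)}$, with $U$ uniform on $(0,1)$. That parametric scheme remains consistent for $o(m)$ levels. The convex hull scheme, applied to the same data, remains consistent for only $o(m^{2/3})$ levels.

**Example 6.2.** Let $K$ be smooth, $K^{(0)}=K$ and $m=n$, so that $K^{(1)}=K_n$. After $J$ rounds of bootstrap bias correction (Hall and Martin (1988)), the estimator of $|K|$ is

$$\widehat V_J=\sum_{j=1}^{J+1}(-1)^{j+1}\binom{J+1}{j}\,\mathrm E\big(|K^{(j)}|\ \big|\ K_n\big).$$

For smooth functions of sample means, each round lowers the order of the bias. Here the coefficients sum to one, so (5.5) gives, for each fixed $J$,

$$n^q\big(|K|-\mathrm E\widehat V_J\big)\to\nu_J\,|K|^q\,\Omega(K),\qquad\nu_J=\sum_{j=1}^{J+1}(-1)^{j+1}\binom{J+1}{j}\mu_j.$$

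By (3.3), $\nu_1=2\mu_1-\mu_2>0$. Moreover, $\nu_J\ne0$ for infinitely many $J$. To see this, note that $\nu_J$ is, up to sign, the $(J+1)$th forward difference of $(\mu_j)_{j\ge0}$ at $0$. If these differences eventually vanished, Newton's formula would make $\mu_j$ a polynomial in $j$. Since $0\le\mu_j\le j\mu_1$, that polynomial would be $j\mu_1$, contradicting $\mu_2<2\mu_1$.

There are therefore arbitrarily deep corrections whose bias has exact order $n^{-2/(d+1)}$, the same as that of $|K_n|$. We do not know whether $\nu_J\ne0$ for every $J$. This limitation belongs to the resampling scheme, since the leading bias can be removed by other methods; see Gayraud (1997) and Baldin and Reiß (2016).

## Appendix A. Some lemmas

**Lemma A.1.** *If a finite set in $\mathbb R^p$ meets every closed orthant with apex $x$, then its convex hull contains $x$. In particular, suppose that a set meets every cube of a grid of side $\rho$ that is contained in $B(x,2\rho\sqrt p)$. Then $x$ is a convex combination of points of the set in that ball.*

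*Proof.* Otherwise some vector $b$ satisfies $\langle b,x'-x\rangle<0$ for every point $x'$ of the finite set. This fails in the orthant whose signs agree with those of $b$. For the second assertion, take a grid cube containing $x$ and use its translates by the vectors in $\{-\rho,\rho\}^p$. ∎

**Lemma A.2.** *Let $(v_k,t_k)$ be countably many points of $\mathbb R^{d-1}\times\mathbb R$. Suppose that, for every $A$, only finitely many satisfy $t_k\le A(1+\|v_k\|)$. Let $G$ be the lower boundary function of their convex hull. If $\ell\le G$ is affine and $\ell(0)=G(0)$, then $0$ is a convex combination of those $v_k$ for which $t_k=\ell(v_k)$. In particular, the infimum defining $G(0)$ is attained whenever $G$ is finite near $0$.*

*Proof.* There are finitely many contact points. If their projections do not have $0$ in their convex hull, there is an affine function $\psi$ with $\psi(0)>0$ and $\psi(v_k)\le0$ at every contact point. Only finitely many points satisfy $t_k\le\ell(v_k)+|\psi(v_k)|$. Hence, for small $\delta>0$, we have $t_k\ge\ell(v_k)+\delta\psi(v_k)$ for all $k$. This gives $G(0)\ge\ell(0)+\delta\psi(0)>G(0)$, a contradiction. The last assertion holds because a convex function that is finite near $0$ has a supporting affine function there. ∎

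**Lemma A.3.** *As $t\to\infty$, $\mathcal D(\Phi_tL)\to1$ uniformly over all convex bodies $L\subset\mathbb R^d$.*

*Proof.* We first check that $L\mapsto\Phi_tL$ is continuous. Place the origin inside $L$. If $(1-\eta)L\subset L'\subset(1+\eta)L$, then (F2) places $\mathcal A_sL'$ between the two bodies $(1\pm\eta)\mathcal A_{(1\pm\eta)^{-dq}s}L$. So, as $L'\to L$, the flows converge uniformly on compact subsets of $[0,s_L)$. The time changes in (2.5) then converge as well.

By (2.6), the continuous and affine invariant functional

$$\Psi(L):=\log\frac{|L|}{|\Phi_1L|}=\int_0^1I(\Phi_tL)\,dt$$

is at most $I_d$. Equality means that $\Phi_tL$ is an ellipsoid for every $t\in(0,1)$, which happens exactly when $L$ is an ellipsoid. By (F3), $\Psi(\Phi_tL)$ increases to $I_d$ for each $L$. By Dini's theorem, this convergence is uniform on the compact family $\{L:B^d\subset L\subset dB^d\}$. By John's theorem, it is uniform over all convex bodies.

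Compactness of the same family shows that, for each $\eta>0$, the functional $\Psi$ is bounded away from $I_d$ on $\{L:\mathcal D(L)\ge1+\eta\}$. The lemma follows. ∎
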